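# CODED SIMPLEX GRADIENT: MINIMAL SAMPLE SETS UNDER PARTIAL CURVATURE INFORMATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Central differences estimate a gradient in $d$ variables from $2d$ evaluations, while $d+1$ evaluations reach the same order of accuracy if the Hessian is known. This paper asks how many are needed when the Hessian is only partly known. We express the answer as a rank minimization over difference matrices and show that no adaptive or nonlinear method does better. When the information is a sparsity graph, a coloring with $\chi$ colors gives a scheme with $d+\chi$ evaluations. We show that this can be far from optimal: a construction based on index codes uses $d+5$ evaluations on graphs of arbitrarily large chromatic number, and the constant five cannot be lowered. Coloring is nevertheless exactly optimal for planar and perfect graphs, which makes the minimum NP-hard to compute. For random graphs of constant density, its number of extra evaluations is optimal up to a constant factor.

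## 1. Introduction

When a function is noisy and expensive, the cost of a gradient estimate is the number of evaluations it uses. The curvature aligned simplex gradient of Lengyel, Parpas, Kantas and Jennings [14] shows that knowledge of the Hessian $H$ can replace evaluations. For a difference matrix $S$, the leading approximation error depends on $H$ only through $\operatorname{diag}(S^THS)$. By adapting $S$ to $H$, they obtain an estimator with $d+1$ evaluations which is often competitive with central differences.

Their construction requires an estimate of the whole Hessian. Often one knows less, but knows it with certainty, for instance which pairs of variables do not interact. We therefore ask: *how many evaluations does a given piece of curvature information save?*

### 1.1. Related Works

The standard second-order estimator is the centered simplex gradient [12], which uses $2d$ points. See [3] for a recent survey of gradient estimators. In Design of Experiment, Box [5] proposed rotating a first-order design to reduce bias, and $2d$ runs is the classical minimum for two-level designs of resolution IV [17]. Colorings have also been used to block designs with selected interactions [9]. We are not aware of earlier work determining the minimal sample size under partial Hessian information.

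Coloring is the standard tool for recovering a sparse Jacobian or Hessian from vector-valued evaluations [7]. Newsam and Ramsdell [15] showed that Vandermonde compression can beat it for Jacobians. Our setting differs in that evaluations are scalar and the Hessian is to be cancelled rather than recovered. The bound $d+\chi$ is an elementary adaptation of the coloring idea and serves only as our baseline.

Our constructions use the minrank of Haemers [11] and the local chromatic number of Erdős et al. [8]. Shanmugam, Dimakis and Langberg [16] combined local colorings with Reed–Solomon codes for index coding, and interpolation along a polynomial curve is familiar from coded computing [18]. For random graphs we use the zero-pattern method of Golovnev, Regev and Weinstein [10], in the real form due to Alon et al. [1].

### 1.2. Contributions

- For any affine information about the Hessian, Propositions 2 and 3 identify the smallest budget that attains the mean squared error rate of central differences.
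- Theorem 5 improves on coloring by an unbounded amount. It gives graphs of arbitrarily large chromatic number that need exactly $d+5$ evaluations, and graphs where $d+d^{\varepsilon}$ suffice although $\chi\ge\delta d$.
- Theorem 6 shows that the constant five is sharp. It also determines the minimum for all planar and perfect graphs and proves NP-hardness.
- Theorem 11 shows that coloring is optimal for random graphs of density $p$, up to a factor $O(\log\log(4/p))$ in the number of extra evaluations.

### 1.3. Outline

Section 2 sets up the problem and Section 3 reduces it to a rank minimization. Section 4 presents the main results and the algorithm. Section 5 treats random graphs. Supporting proofs are in Appendix A.

### 1.4. Notation

$G$ is a simple graph on $\{1,\dots,d\}$ and $G[U]$ is an induced subgraph. We write $i\sim j$ for adjacency and $i\simeq j$ for adjacency or equality. The clique and chromatic numbers are $\omega$ and $\chi$. The *local chromatic number* $\psi$ is the least $k$ such that some proper coloring uses at most $k$ colors on every closed neighborhood. We write $\mu$ for the least rank of a real matrix $M$ with nonzero diagonal and $M_{ij}=0$ whenever $i\sim j$, which is the minrank of the complement of $G$.

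The *term rank* $\nu(M)$ is the largest number of nonzero entries of $M$ in distinct rows and columns. By König's theorem, deleting $\nu(M)$ suitable rows or columns leaves a zero matrix.

## 2. Problem Statement and Set-Up

The goal is to estimate $\nabla f(0)$. Sample points may be placed anywhere and need not include the origin.

### 2.1. Black Box and Curvature Information

We are told that $\nabla^2f(0)\in H_0+\mathcal H$, where $\mathcal H$ is a linear space of symmetric matrices. Subtracting a known quadratic, we may take $H_0=0$.

**Assumption 1.** $f\in C^3(\mathbb R^d)$ satisfies $\nabla^2f(0)\in\mathcal H$, $\|\nabla^2f(0)\|\le1$ and $\sup\|\nabla^3f\|\le1$. Each evaluation $\tilde f(x)$ equals $f(x)$ plus independent $\mathcal N(0,\sigma^2)$ noise.

Let $R_N(\sigma)$ be the minimax mean squared error over all methods using $N$ evaluations. Methods may be adaptive, randomized and nonlinear, and may depend on $\sigma$. Central differences attain the rate $\sigma^{4/3}$.

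### 2.2. Exact Sample Sets

Let $\mathcal P$ be the space of polynomials $c+g^Tx+\frac12x^THx$ with $H\in\mathcal H$.

**Definition 1.** A finite set $X\subset\mathbb R^d$ is *exact* if every $q\in\mathcal P$ vanishing on $X$ has $\nabla q(0)=0$. The least size of an exact set is $N(\mathcal H)$.

Equivalently, there are vectors $w_s$ with $\nabla q(0)=\sum_{s\in X}w_sq(s)$ for all $q\in\mathcal P$. This algebraic notion determines the statistical threshold.

**Proposition 2.** Fix $\mathcal H$ and let $\sigma\to0$. If $N\ge N(\mathcal H)$, then $R_N(\sigma)=O(\sigma^{4/3})$. If $N<N(\mathcal H)$, then $R_N(\sigma)/\sigma^{4/3}\to\infty$.

The proof is in Appendix A.1.

## 3. Optimization Problem for the Minimal Sample Set

For an invertible matrix $S$ with columns $s^1,\dots,s^d$, define
$$E(S)=\mathbb R\mathbf 1+\{\operatorname{diag}(S^THS):H\in\mathcal H\}\subseteq\mathbb R^d .$$

**Proposition 3.** $N(\mathcal H)=d+\min_{S\in GL_d}\dim E(S)$.

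*Proof.* Let $X$ be exact. The linear forms restrict to a $d$-dimensional space of functions on $X$, which meets the restrictions of the even polynomials in $\mathcal P$ only in zero. In particular, $X$ contains the columns of some invertible $S$. The even restrictions then have dimension at least $\dim E(S)$, so $|X|\ge d+\dim E(S)$.

Conversely, given $S$, choose a set $J$ of $\dim E(S)$ coordinates that determine the vectors of $E(S)$. Put $X=\{s^1,\dots,s^d\}\cup\{-s^j:j\in J\}$. If $q\in\mathcal P$ vanishes on $X$, its even part vanishes at $s^j$ for $j\in J$, and hence at every column of $S$. Its linear part then vanishes on a basis. ∎

Thus full information gives $d+1$ and no information gives $2d$.

**Remark 1.** Unstructured information saves little. Let $\mathcal H$ be spanned by $m\ge d$ matrices. For fixed $S$, their vectors $\operatorname{diag}(S^THS)$ modulo $\mathbf 1$ form an arbitrary $(d-1)\times m$ matrix. Hence $\dim E(S)\le d-k$ has codimension $k(m-d+1+k)$. Since $S$ has $d^2$ parameters, almost every such $\mathcal H$ saves at most $d^2/(m-d+1)$ of the $2d$ evaluations. This is bounded whenever $m$ is a fixed fraction of $d^2$.

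### 3.1. Sparsity Patterns

Let $\mathcal H_G$ consist of the symmetric matrices with $H_{ij}=0$ unless $i\simeq j$. The number of extra evaluations is
$$r(G)=N(\mathcal H_G)-d .$$
For a finite set $X\subset\mathbb R^d\setminus\{0\}$, regard the coordinates $x_i$ as functions on $X$ and put
$$K(X)=\operatorname{span}\{x_ix_j:i\simeq j\}\subseteq\mathbb R^X .$$

**Lemma 4.** $r(G)$ is the minimum of $\dim K(X)$ over sets $X$ spanning $\mathbb R^d$. If the functions $x_i$, $i\in U$, are linearly independent on a set $X$, then

1. $r(G[U])\le\dim\operatorname{span}\{x_ix_j:i,j\in U,\ i\simeq j\}$;
2. $|U|\le\dim\operatorname{span}\{x_ix_j:i,j\in U\}$.

*Proof.* Passing to a basis within $X$ cannot increase $\dim K(X)$. For a basis $S$ we have $K\subseteq E(S)$. Normalizing the columns preserves $\dim K$ and gives $K=E(S)$, because $I\in\mathcal H_G$. The formula now follows from Proposition 3.

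For (1), project $X$ onto the coordinates in $U$. For (2), choose $|U|$ points on which the $x_i$, $i\in U$, remain independent. The linear combinations dual to these points have independent squares. ∎

If $\dim K(X)=r$, there are $r$ points of $X$ at which the values determine every element of $K(X)$. We call them *anchors*.

## 4. Coded Simplex Gradient

We now state the main results.

**Theorem 5.** Every graph satisfies
$$\omega\le r\le\min\Big\{\chi,\ 2\psi-1,\ \tfrac12\mu(\mu+1)\Big\}.$$
Moreover:

1. For all integers $5\le k\le c$ there is a graph with $r=k$ and $\chi=c$.
2. For every $\varepsilon>0$ there are $\delta>0$ and arbitrarily large graphs with $r\le d^{\varepsilon}$ and $\chi\ge\delta d$.

The next theorem shows that five is the first value at which $r$ ceases to bound $\chi$.

**Theorem 6.** If $r\le3$, then $\chi=r$. If $r=4$, then $\chi\le8$. Consequently $N(\mathcal H_G)=d+\chi$ for every $4$-colorable graph, in particular every planar graph, and for every perfect graph. Deciding whether $N(\mathcal H_G)\le d+3$ is NP-complete.

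When the variables come in large groups, the minrank determines $r$ up to squaring.

**Proposition 7.** Let $G$ arise from $G_0$ by replacing each vertex with an independent set of size at least $\mu(G_0)$, and each edge with a complete bipartite graph. Then $\mu(G)\le r(G)\le\frac12\mu(G)(\mu(G)+1)$.

The proof is in Appendix A.2.

### 4.1. Algorithm and Runtime

The bound $2\psi-1$ is attained by the following estimator, which we call the *coded simplex gradient*.

> **Algorithm 1.** Input: a step $h$ and a proper coloring $t_1,\dots,t_d\in\mathbb R$ with at most $\psi$ colors on each closed neighborhood.
>
> 1. Let $P_j(z)=\prod_c(z-c)$, where $c$ runs over the distinct colors of the neighbors of $j$. Put $y(z)=(P_1(z),\dots,P_d(z))$.
> 2. Evaluate $\tilde f(hy(z))$ at $2\psi-1$ distinct values of $z$. Let $\pi$ be the interpolating polynomial of degree at most $2\psi-2$.
> 3. For each $i$, make one further evaluation and return
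> $$\hat g_i=\frac{\pi(t_i)-\tilde f\big(hy(t_i)-2hP_i(t_i)e_i\big)}{2hP_i(t_i)} .$$

It uses $d+2\psi-1$ evaluations and $O(d^2\psi)$ arithmetic operations. It needs no estimate of any Hessian entry.

### 4.2. Intuition and Example

Say that $y\in\mathbb R^d$ *isolates* $i$ if $y_i\ne0$ and $y_j=0$ for all $j\sim i$. Reversing the sign of $y_i$ then changes no monomial $x_ax_b$ with $a\simeq b$, so
$$q(y)-q(y-2y_ie_i)=2y_i\,\partial_iq(0)\qquad(q\in\mathcal P).\tag{4.1}$$
Each derivative costs one evaluation once $q(y)$ is known. The indicator of a color class isolates all its members, which gives the bound $d+\chi$. The improvement comes from inferring $q(y)$ by interpolation, so that many isolating vectors share a few evaluations.

For example, let $T_n$ be the shift graph on the triples $1\le a<b<c\le n$, with edges $(a,b,c)\sim(b,c,e)$. Color each triple by its middle entry. The neighbors of $(a,b,c)$ have color $a$ or $c$, so $\psi\le3$. The curve $y(z)$ has degree at most two, and five evaluations determine $q$ along all of it.

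On the other hand, by Ramsey's theorem, any coloring with a fixed number of colors has a monochromatic $4$-set when $n$ is large. Such a set contains an edge, so $\chi(T_n)\to\infty$.

### 4.3. Proof of Theorem 5

Lemma 4(2) gives $r\ge\omega$. Suppose $y^i$ isolates $i$ for every $i$. The points $y^i$ and $y^i-2y^i_ie_i$ span $\mathbb R^d$, and each element of $K$ takes equal values on each such pair. Hence
$$r\le\dim\operatorname{span}\{y^i(y^i)^T:1\le i\le d\}.$$
Indicators of color classes give $r\le\chi$. The columns of a matrix attaining $\mu$ give $r\le\mu(\mu+1)/2$.

In Algorithm 1, $P_i(t_i)\ne0$ and $P_j(t_i)=0$ for $j\sim i$, so $y(t_i)$ isolates $i$. The matrix polynomial $y(z)y(z)^T$ has degree at most $2\psi-2$, which gives $r\le2\psi-1$. The same degree bound and (4.1) show that the algorithm is exact on $\mathcal P$.

For (1), take an induced subgraph of some $T_n$ with chromatic number $c$. It has $r\le5$. Adding a vertex $v$ increases $r$ by at most one, since we may extend the old points by zero and add $e_v$. Now add a disjoint $c$-clique, one vertex at a time. The chromatic number stays at $c$ while $r$ rises to $c$, passing through $k$.

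For (2), we use a theorem of Alon and Szegedy [2]. There is $\eta>0$ such that, for every large $k$ and all sufficiently large $n$, the space $\mathbb R^n$ contains $d\ge n^{\eta\log k/\log\log k}$ nonzero vectors, any $k+1$ of which include an orthogonal pair. Join orthogonal vectors by an edge. Then $\chi\ge d/k$, while the Gram matrix gives $\mu\le n$. For a sufficiently large fixed $k$, we obtain $r\le n^2\le d^\varepsilon$. ∎

### 4.4. Proof of Theorem 6

Two points of $X$ have the same *type* if their vectors $(s_is_j)_{i\simeq j}$ are proportional. Let $\chi(X)$ be the largest value of $\chi(G[U])$ over sets $U$ such that the $x_i$, $i\in U$, are independent on $X$. If $X$ spans, then $\chi(X)=\chi(G)$. For an edge $ij$, put $K_{ij}=\operatorname{span}\{x_i^2,x_ix_j,x_j^2\}\subseteq K(X)$.

We need the following results, proved in Appendix A.3.

**Lemma 8.**

1. $\chi(X_1\cup X_2)\le\chi(X_1)+\chi(X_2)$, and $\chi(X)$ is at most the number of types in $X$.
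2. If $\dim K(X)\le2$, then $\chi(X)\le\dim K(X)$. If in addition $\chi(X)=2$, then $X$ has exactly two types.
3. If $X$ spans and $\dim K_{ij}=2$, the pairs $(s_i,s_j)$ lie on two lines through the origin. The corresponding subsets $X_1,X_2$ satisfy $\dim K(X_a)<\dim K(X)$.

**Proposition 9.** If $r\le3$, then $\chi\le3$.

**Proposition 10.** If $r\le4$, then $\chi\le8$.

*Proof of Theorem 6.* Lemma 8(2) and Proposition 9 give $\chi\le r$ when $r\le3$, and Theorem 5 gives the reverse inequality. Proposition 10 covers $r=4$. If $\chi\le4$, then either $r\le3$ or $4\le r\le\chi$, and in both cases $r=\chi$. For perfect graphs, use $\omega\le r\le\chi$. Finally, $r\le3$ is equivalent to $3$-colorability, which is NP-complete. ∎

## 5. Random Sparsity Patterns

Let $G(d,p)$ contain each edge independently with probability $p$.

**Theorem 11.** There is an absolute constant $c>0$ such that, for every $p=p(d)\in(0,1]$, with probability tending to one,
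$$r(G(d,p))\ge\frac{c\,pd}{\ln d\cdot\log_2\log_2(4/p)} .$$

For $d^{-0.99}\le p\le0.99$, the chromatic number is $\Theta(pd/\ln d)$ with probability tending to one [13]. In particular, for fixed $p\le 0.99$ the minimal budget is $d+\Theta(d/\ln d)$.

We need the following proposition, proved in Appendix A.4. Put $C=2304$.

**Proposition 12.** With probability tending to one, the following holds for all $D\ge\ln d$. Let $M$ be any real matrix with rows and columns indexed by sets of vertices. If each row $i$ has at most $D$ nonzero entries in columns $j\sim i$, then $\nu(M)\le(CD/p)\operatorname{rank}M$.

*Proof of Theorem 11.* Put $m=C\ln d/p$, $b=\lceil3m\rceil$ and $D=48C\ln d$. A set of $a\le b$ vertices has at most $Da/24$ edges in expectation. By Chernoff's bound, it has more than $Da/4$ edges with probability at most $2^{-Da/4}\le d^{-3a}$. By a union bound, we may assume that all such sets have average degree at most $D/2$, and that Proposition 12 holds.

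Let $X$ span, with $\dim K(X)=r$, and let $Y\subseteq\mathbb R^d$ be the span of its anchors. For $s\in X$, evaluation at $s$ on $K(X)$ is a linear combination of evaluations at the anchors. Hence there is a symmetric matrix $B_s$, with rows in $Y$, such that
$$M_s=B_s-ss^T$$
vanishes on the diagonal and on all edges.

*Step 1: each $M_s$ is concentrated on a few rows and columns.* While some $M_s$ has $b$ nonzero entries in distinct rows and columns among the remaining vertices, delete the at most $2b$ vertices involved.

Suppose this lasted $r$ rounds. A generic combination of the chosen matrices would vanish on edges and have term rank at least $br$. Its rank would be at most $2r$, since its columns lie in the span of $Y$ and the chosen points. Proposition 12 would give $br\le2mr$, which is false. So the process stops after at most $2br$ deletions. By König's theorem, each $M_s$ then vanishes on the remaining vertices once a further set $Z_s$ with $|Z_s|\le b$ is removed.

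*Step 2: each sample point is a sign change of a vector of $Y$.* While the restriction of $Y$ to the remaining vertices contains a nonzero vector with at most $b$ nonzero coordinates, delete its support. Each round lowers the dimension of this restriction. We reach a set $W$ with $|W|\ge d-3br$ on which no such vector exists.

On $W'=W\setminus Z_s$ we have $B_s=ss^T$, so $s$ agrees on $W'$ with some $u^s\in Y$. The matrix $B_s-u^s(u^s)^T$ has its rows and columns in $Y$ and vanishes on $W'\times W'$. By the choice of $W$, it vanishes on $W'\times W$ and then on $W\times W$. Therefore
$$u^s_iu^s_j=s_is_j\qquad(i,j\in W,\ i\simeq j).$$
Let $A_s=\{i\in W:u^s_i\ne s_i\}\subseteq Z_s$. For $i\in A_s$ it follows that
$$u^s_i=-s_i\ne0,\qquad u^s_j=0\quad\text{for all } j\in W\setminus A_s\text{ with }j\sim i.\tag{5.1}$$
Put $U=\bigcup_sA_s$. On $W\setminus U$, every point of the spanning set $X$ agrees with a vector of $Y$. Hence $|W\setminus U|\le r$.

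*Step 3: $U$ is small.* Set $U_1=U$. Let the layer $P_l$ consist of those $i\in U_l$ which, for some $s$, belong to $A_s$ and have at most $D$ neighbors in $A_s\cap U_l$. Put $U_{l+1}=U_l\setminus P_l$.

By the average degree bound, each round at least halves every $A_s\cap U_l$, and it empties this set once its size is at most $D$. Since $pb\le D$, there are $L\le\log_2(4/p)$ layers.

Form a $U\times U$ matrix $M$ whose row $i$ is the restriction of a vector $u^s$ witnessing $i\in P_l$. It has rank at most $r$. By (5.1), its diagonal is nonzero, and row $i\in P_l$ has at most $D$ nonzero entries in adjacent columns belonging to $U_l$.

Put $m'=CD/p$. We claim that every set $I$ contained in $2^e$ consecutive layers satisfies
$$|I|\le(e+1)\,m'\operatorname{rank}M[I,I].$$
For $e=0$ this is Proposition 12. Otherwise split $I$ into $I_1$ and $I_2$, according to the earlier and later halves of the layers. Proposition 12 applies to $M[I_1,I_2]$, so deleting at most $m'\operatorname{rank}M[I,I]$ vertices makes this block zero. The remaining matrix is block triangular, so the ranks of its two diagonal blocks sum to at most $\operatorname{rank}M[I,I]$. Induction on these blocks proves the claim.

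Altogether,
$$d\le\big(3b+1+(1+\lceil\log_2\log_2(4/p)\rceil)\,m'\big)\,r .$$
Since $b$ and $m'$ are $O(\ln d/p)$, the theorem follows. ∎

## 6. Conclusion

The value of curvature information is measured by the smallest possible dimension of $E(S)$. For a sparsity graph, coloring is optimal in the planar and perfect cases and nearly optimal in the random case. In general the chromatic number is the wrong invariant, and five extra evaluations are the first budget that places no bound on it.

These results concern sample size and error rate. The constants in the error depend on the sample set, may be large for the coded construction, and have not been optimized or tested numerically. We also leave open whether $r=4$ forces $\chi=4$, whether the iterated logarithm in Theorem 11 is needed, and whether $\mu$ is polynomially bounded by $r$ for all graphs.

## Appendix A. Proofs

### A.1. Proof of Proposition 2

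For an exact set, the estimator $h^{-1}\sum_sw_s\tilde f(hs)$ has bias $O(h^2)$ and variance $O(\sigma^2/h^2)$. Taking $h=\sigma^{1/3}$ proves the first statement.

Let $N<N(\mathcal H)$. Fix a Euclidean norm on $\mathcal P$ and a smooth, compactly supported function $\beta$ equal to one near zero. For a standard Gaussian $\theta=(q_1,\dots,q_n)\in\mathcal P^n$, put
$$F_\theta(y)=\sum_{k=1}^n2^k\beta(4^{-k}y)q_k(y),\qquad f_\theta(x)=c\sigma F_\theta(\sigma^{-1/3}x).$$
For $R\ge1$, the third derivative of $\beta(y/R)q(y)$ is $O(\|q\|/R)$. Hence $\mathbb E\sup\|\nabla^3F_\theta\|$ is bounded independently of $n$. Choose $c>0$, independent of $n$, so that $\sup\|\nabla^3f_\theta\|\le1$ with probability at least $0.9$. Also $\nabla^2f_\theta(0)=c\sigma^{1/3}\nabla^2F_\theta(0)\in\mathcal H$. For fixed $n$ and small $\sigma$, Assumption 1 therefore holds with probability at least $0.8$.

Condition on the queries $\sigma^{1/3}y_1,\dots,\sigma^{1/3}y_N$, the observations and the internal randomness of the method. Even for adaptive queries, the posterior of $\theta$ is Gaussian with precision form $\|\theta\|^2+c^2\sum_tF_\theta(y_t)^2$. In some direction, the posterior variance of $\nabla F_\theta(0)$ is thus at least
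$$\gamma_n=\inf_{y_1,\dots,y_N}\ \max_{\theta\ne0}\ \frac{\|\nabla F_\theta(0)\|^2}{\|\theta\|^2+c^2\sum_tF_\theta(y_t)^2}.$$
A Gaussian variable is at least half a standard deviation from any given number with probability greater than $0.6$. So, with probability at least $0.4$, Assumption 1 holds and the error is at least $\frac12c\sigma^{2/3}\sqrt{\gamma_n}$. This gives $\liminf_{\sigma\to0}R_N(\sigma)/\sigma^{4/3}\ge0.1c^2\gamma_n$.

It remains to show that $\gamma_n$ is unbounded. Otherwise, choose query points for each $n$ at which the maxima stay bounded. Along a subsequence, each $y_t$ converges or escapes to infinity. There are fewer than $N(\mathcal H)$ finite limits, so some $q\in\mathcal P$ with $\|q\|=1$ and $\nabla q(0)\ne0$ vanishes at all of them.

Fix $k$, take $q_k=q$, and set the other components of $\theta$ to zero. Every $F_\theta(y_t)$ tends to zero, so the quotient tends to $4^k\|\nabla q(0)\|^2$. Since $k$ is arbitrary, this is a contradiction. ∎

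### A.2. Proof of Proposition 7

Repeating rows and columns shows that $\mu(G)=\mu(G_0)$, and Theorem 5 gives the upper bound. Let $X$ span with $\dim K(X)=r$, and let $v_i\in\mathbb R^r$ list the values of $x_i$ at the anchors.

If $v_i\notin\operatorname{span}\{v_j:j\sim i\}$, some linear combination of the anchors isolates $i$. If each group contains such a vertex, restrict these isolating vectors to the chosen representatives. They form a matrix of rank at most $r$ which shows that $\mu(G_0)\le r$.

Otherwise, some group $I$ contains no such vertex. For each $i\in I$ there is then a linear form $\lambda_i$, in the variables adjacent to $I$, which equals $x_i$ at the anchors. For $i,j\in I$, the functions $x_j^2-x_j\lambda_j$ and $x_i\lambda_j-x_j\lambda_i$ lie in $K(X)$ and vanish at the anchors. Hence they vanish on $X$.

Where $x_j\ne0$, the first identity gives $x_ix_j=x_i\lambda_j$. Where $x_j=0$, the second gives the same equation. Thus $x_ix_j\in K(X)$ for all $i,j\in I$, and Lemma 4(2) yields $r\ge|I|\ge\mu(G_0)$. ∎

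### A.3. Proofs for Theorem 6

We use two observations. First, $\dim K_{ij}$ is the number of distinct ratios $[s_i:s_j]$ on $X$, capped at three. It is at least two when $x_i,x_j$ are independent. Second, if $K_{ij}=K(X)$, then $(s_i,s_j)\ne0$ for every $s\in X$, and types correspond bijectively to these ratios.

#### A.3.1. Proof of Lemma 8

(1) Let the $x_i$, $i\in U$, be independent on $X_1\cup X_2$, and choose $|U|$ points giving a nonsingular matrix. Laplace expansion along the points in $X_1$ partitions $U$ into two sets, whose coordinates are independent on $X_1$ and on $X_2$ respectively. Color the two sets separately. On a single type $\dim K=1$, so no two adjacent coordinates are independent and one color suffices.

(2) If $\chi(X)\ge2$, some adjacent $x_i,x_j$ are independent. Then $K_{ij}=K(X)$ has dimension two, so there are exactly two types. Now apply (1).

(3) There are exactly two ratios. The square of the linear form defining either line is a nonzero element of $K(X)$ that vanishes on the corresponding subset. ∎

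#### A.3.2. Proof of Proposition 9

Suppose not. By Lemma 4(1), we may pass to a minimal induced subgraph with $\chi=4$. It is connected and has minimum degree at least three. By Lemma 8, there is a spanning set $X$ with $\dim K(X)=3$ and at least four types.

Every $x_i$ has a zero on $X$. Otherwise the functions $x_ix_j$ with $j\simeq i$ would give at least four independent elements of $K(X)$.

*Case 1: $\dim K_{ij}=2$ for every edge.* Fix an edge and take $X_1,X_2$ from Lemma 8(3). Since $\chi(X_1)+\chi(X_2)\ge4$, each has exactly two types. As $X$ has at least four types, they are disjoint, so $x_i$ and $x_j$ have no common zero. Each of them has a zero, so the two lines are the coordinate axes. Thus any fixed $s\in X$ vanishes at exactly one end of every edge. This makes $G$ bipartite, a contradiction.

*Case 2: $K_{ab}=K(X)$ for some edge.* Put $\tau=(x_a,x_b)$. For $i\simeq j$, there is a unique binary quadratic form $Q_{ij}$ with $x_ix_j=Q_{ij}(\tau)$.

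Suppose $Q_{ii}=u_i^2$ for a linear form $u_i$, as holds for $i=a$, and let $j\sim i$. Since $x_i$ has a zero, $Q_{ij}$ vanishes at the root of $u_i$. Hence $Q_{ij}=u_iu$ for a linear form $u$. At the other types, of which there are at least three, $Q_{jj}=Q_{ij}^2/Q_{ii}=u^2$. So $Q_{jj}=u^2$ identically. By connectivity, there are nonzero linear forms $u_i$ and signs $\epsilon_{ij}$ with
$$x_i^2=u_i(\tau)^2,\qquad x_ix_j=\epsilon_{ij}u_i(\tau)u_j(\tau)\quad(i\sim j).$$

Color $i$ by the root of $u_i$. This coloring is proper, since $u_j=cu_i$ on an edge would give $(x_j-\epsilon_{ij}cx_i)^2=0$. Call a cycle *positive* if the product of its signs is $+1$.

We claim that a positive cycle has only two colors. Let it have $n$ vertices and $k$ colors, with color $c$ used $n_c$ times. Changing the signs of the $u_i$, we may assume that all its edges have sign $+1$. Let $Y$ be the two-dimensional space of vectors $(u_i(\tau))_i$, $\tau\in\mathbb R^2$, indexed by the cycle.

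If the ratio of $s\in X$ is not one of the $k$ colors, the restriction of $s$ lies in $Y$. If the ratio is $c$, the zeros of $s$ cut the cycle into $n_c$ arcs. On each arc, $s$ agrees with $(u_i(\tau))_i$ up to a single sign. All these restrictions lie in an $n_c$-dimensional space that meets $Y$ nontrivially. Since $X$ spans,
$$n\le2+\sum_c(n_c-1)=n+2-k,$$
which proves the claim. In particular, no odd cycle is positive.

Catlin [4] proved that every graph with chromatic number four contains a subdivision of the complete graph on four vertices in which all four triangles become odd cycles. Each of its three subdivided quadrilaterals is the symmetric difference of two of these odd cycles. It is therefore positive and has two colors. The three quadrilaterals pairwise share an edge and cover the subdivision. The whole subdivision is then properly two-colored, a contradiction. ∎

#### A.3.3. Proof of Proposition 10

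Suppose $\chi\ge9$. Passing to a component, we may assume that $G$ is connected. Then $r=4$ by Proposition 9. Let $X$ span with $\dim K(X)=4$. It has at least nine types.

By Proposition 9 and Lemmas 4(1) and 8(1), $X$ is not the union of two sets with $\dim K\le3$, since that would give $\chi\le6$. Lemma 8(3) therefore gives $\dim K_{ij}=3$ for every edge. These spaces span $K(X)$ and $G$ is connected, so there are edges $ij$ and $il$ with $K_{ij}+K_{il}=K(X)$.

The five functions $x_i^2,x_ix_j,x_j^2,x_ix_l,x_l^2$ are dependent. Hence the vectors $(s_i,s_j,s_l)$, all of which are nonzero, are zeros of a nonzero ternary quadratic form. If this form were singular, its real zeros would lie in two planes. On each plane $\dim K\le3$, which was excluded.

The form is therefore equivalent, up to sign, to $\xi_1\xi_3-\xi_2^2$. Consequently
$$(s_i,s_j,s_l)=\pm(u_i,u_j,u_l)(\tau(s)),$$
where $u_i,u_j,u_l$ form a basis of the binary quadratic forms and $\tau(s)\in\mathbb R^2\setminus\{0\}$.

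Every element of $K(X)$ is now a binary quartic in $\tau$, and $\tau$ takes at least nine distinct ratios. Thus $K(X)$ is identified with a hyperplane $\ker\Lambda$ in the five-dimensional space of quartics. Write $Q_{ab}$ for the quartic representing $x_ax_b$. On each edge, the identity $Q_{aa}Q_{bb}=Q_{ab}^2$ has degree eight and holds at nine ratios, so it holds identically. Starting from $Q_{ii}=u_i^2$, unique factorization and connectivity give binary quadratic forms $u_a$ with
$$Q_{aa}=u_a^2,\qquad Q_{ab}=\pm u_au_b\quad(a\sim b).$$

The quadratic form $u\mapsto\Lambda(u^2)$ is nonzero, because squares span the quartics. It vanishes on the plane spanned by $u_i,u_j$, so it is a product of two linear forms. It also vanishes at every $u_a$. Hence all the $u_a$ lie in two planes.

Products of forms from one plane span a space of dimension three. By Lemma 4(1) and Proposition 9, the vertices belonging to each plane induce a $3$-colorable graph. Thus $\chi\le6$, a contradiction. ∎

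### A.4. Proof of Proposition 12

We use the following combination of [1, Lemmas 2.2, 2.4 and 2.5], which rests on [6, 10].

*Let a real square matrix have nonzero diagonal and rank at most $\kappa$ times its order. Then it has a principal submatrix of some order $n$ and rank $k\le\kappa n$, with $z\ge n^2/(4k)$ nonzero entries, whose zero pattern lies in a list that depends only on $(n,k,z)$ and has length at most $\binom nk^2n^{20kz/n}$.*

Suppose $M$ and $D$ violate the proposition. Put $\kappa=p/(CD)$ and $\kappa_0=p/(C\ln d)$, so that $\kappa\le\kappa_0$. Select and order $\nu(M)$ rows and columns so that the diagonal is nonzero, and apply the cited result. The resulting submatrix has $n\le4\kappa z\le z/2$.

Its nonzero positions give at least $(z-n)/2\ge z/4$ distinct unordered pairs of vertices. At most $Dn\le4pz/C\le pz/8$ of these pairs are edges. For fixed rows, columns and zero pattern, Chernoff's bound shows that having at most $pz/8$ edges has probability at most $e^{-pz/32}$. This event does not involve $D$.

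For each triple $(n,k,z)$ with $k\le\kappa_0n$ and $n\le4\kappa_0z$, the number of choices of rows, columns and pattern is at most
$$d^{2n+2k+20\kappa_0z}\le d^{36\kappa_0z}=e^{pz/64}.$$
Since $z\ge1/(4\kappa_0)$, each triple contributes at most $e^{-pz/64}\le d^{-9}$. There are at most $d^4$ triples, so the failure probability is at most $d^{-5}$. ∎
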